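\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
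\DeclareMathOperator{\spa}{span}
\allowdisplaybreaks

\begin{document}

\title{\textsf{A two-sided Carlier inequality and the optimal exponents\\
in Kato's square root problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier's inequality bounds the Fitzpatrick gap of a maximally monotone
operator from below by a resolvent residual $C_\gamma$, for each
$\gamma>0$. We show that these residuals, taken together, bound the gap from
both sides. For a linear $n$-cyclically monotone operator, the gap lies, up to
constants depending only on $n$, between the $L^{n/(n-2)}$ and $L^{n/(n+2)}$
norms of $\gamma\mapsto C_\gamma$ with respect to $d\gamma/\gamma$. The
corresponding statement holds for nonlinear strongly monotone Lipschitz
operators on a Gelfand triple. The lower bound extends, after a shift of the
base point, to a cone of set-valued operators that contains all
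subdifferentials. Both exponents are optimal. As a consequence, we determine
how badly Kato's square root property can fail: the form domain of a coercive
m-sectorial operator of angle $\theta$ lies between $(X,\dom A)_{1/2,q'}$ and
$(X,\dom A)_{1/2,q}$ for $q=2\pi/(\pi-2\theta)$, and in general for no smaller
$q$. We also find the optimal summability of the Bauschke--Singh--Wang series
for these operators.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ denotes a real Hilbert space,}
\end{equation}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$,
and
\begin{equation}
A\colon X\rightrightarrows X\;\;\text{is maximally monotone, with resolvents }
J_{\gamma A}=(\Id+\gamma A)^{-1}.
\end{equation}
Let $F_A$ be the Fitzpatrick function of $A$. For $x,x^*$ in $X$ and
$\gamma>0$, Carlier's inequality \cite{Carlier} compares the
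\emph{Fitzpatrick gap} $H_A$ with the \emph{Carlier bound} $C_{A,\gamma}$:
\begin{subequations}
\label{e:Carlier}
\begin{align}
H_A(x,x^*)&:=F_A(x,x^*)-\scal{x}{x^*}
=\sup_{(a,a^*)\in\gr A}\scal{x-a}{a^*-x^*}\\
&\geq C_{A,\gamma}(x,x^*):=\frac{\|x-J_{\gamma A}(x+\gamma x^*)\|^2}{\gamma}.
\end{align}
\end{subequations}
Bauschke, Singh and Wang \cite{BSW} proved the duality formula
$C_{A,\gamma}(x,x^*)=C_{A^{-1},1/\gamma}(x^*,x)$, and they raised the question
of how $C_{A,\gamma}$ behaves as $\gamma\to0^+$ at boundary points of $\dom A$.
They also embedded the Carlier bound as the first term in a series. For a
subdifferential, they bounded the whole series by the Fenchel--Young gap; for
an $n$-cyclically monotone operator, their estimate covers the first $n-1$
terms. Lower bounds of the type \eqref{e:Carlier} have since been obtained in
Banach spaces \cite{CM,Yang}.

How much of the gap do the Carlier bounds capture? To measure this, set
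\begin{equation}
\cC_{A,p}(x,x^*):=\bigg(\int_0^\infty C_{A,\gamma}(x,x^*)^p\,
\frac{d\gamma}{\gamma}\bigg)^{1/p},\qquad 0<p<\infty.
\end{equation}
Carlier's inequality corresponds to $p=\infty$. At the other extreme,
differentiating the Moreau envelope of a proper lower semicontinuous convex
function $f$ with respect to its parameter gives the known identity
$f(x)+f^*(x^*)-\scal{x}{x^*}=\tfrac12\cC_{\partial f,1}(x,x^*)$
(see \cite[Theorem~3.1.4]{AGS} and also \cite{DBrezis}).

In the absence of a potential, the case $p=1$ is a classical problem. If $A$ is
linear, coercive and m-sectorial, then $H_A(x,0)$ is finite exactly on the form
domain of $A$, while $\cC_{A,1}(x,0)$ is finite exactly on
$(X,\dom A)_{1/2,2}=\dom A^{1/2}$ (see \cite{Lions}). Comparing $H_A$ with
$\cC_{A,1}$ is therefore \emph{Kato's square root problem}. The comparison
holds for linear elliptic operators in divergence form \cite{AHLMT}, but
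McIntosh \cite{McI} showed that it fails in general; see \cite{Arl,CK} for more
recent work.

\emph{Our goal is to find the exponents for which the comparison is always
true.} If $A$ is linear and $n$-cyclically monotone, where $n\geq3$, the answer
is
\begin{equation}
\label{e:intro}
\tfrac{1}{32}\,\cC_{A,\frac{n}{n-2}}(x,x^*)\;\leq\;F_A(x,x^*)-\scal{x}{x^*}
\;\leq\;K_n\,\cC_{A,\frac{n}{n+2}}(x,x^*),
\end{equation}
and neither exponent can be improved. The exponent on the left moves from
Carlier's $p=\infty$ at $n=2$ to the Fenchel--Young value $p=1$ at $n=\infty$.
Our main result (Theorem~\ref{t:main}) proves the two-sided inequality for
nonlinear operators as well. To our knowledge, it is new already in the linear
case.

Section~\ref{sec:aux} contains auxiliary results. In Section~\ref{sec:frac},
we consider a scale of conditions between monotonicity and cyclic monotonicity,
and in Section~\ref{sec:lower} we derive the lower bound from it. The upper
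bound is the subject of Section~\ref{sec:upper}. The two are combined in
Section~\ref{sec:main}, which also treats boundary points and Kato's problem.
The series of \cite{BSW} is analyzed in Section~\ref{sec:series}, and the
examples in Section~\ref{sec:ex} establish optimality.

For standard notation and facts on monotone operators, see \cite{BC2017}. We
fix
\begin{equation}
\theta\in\left]0,\pi/2\right[,\qquad \alpha:=1-\frac{2\theta}{\pi},
\qquad \beta:=1-\alpha.
\end{equation}
The letter $K$ stands for positive constants that depend only on $\theta$ and
may change from line to line. The symbol $\asymp$ means equality up to factors
depending only on $\theta$ and, if present, on the exponent $p$.

\section{The Carlier bound and the Fitzpatrick gap}
\label{sec:aux}

When $(x,x^*)$ is understood, we write $C_\gamma:=C_{A,\gamma}(x,x^*)$ and
\begin{equation}
b_\gamma:=J_{\gamma A}(x+\gamma x^*),\qquad
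b_\gamma^*:=x^*+\frac{x-b_\gamma}{\gamma},\qquad
r(\gamma):=\|x-b_\gamma\|.
\end{equation}
Thus $(b_\gamma,b_\gamma^*)\in\gr A$ and $C_\gamma=r(\gamma)^2/\gamma$. In
proofs, we often translate $\gr A$ so that $x=x^*=0$; then
$b_\gamma^*=-b_\gamma/\gamma$. The first lemma is standard.

\begin{lemma}
\label{l:basic}
Let $x,x^*$ be in $X$.
\begin{enumerate}
\item\label{l:basic1}
If $0<\lambda\leq\gamma$, then
$r(\lambda)\leq r(\gamma)\leq(\gamma/\lambda)r(\lambda)$. Consequently, $r$ is
continuous, $(\lambda/\gamma)C_\lambda\leq C_\gamma\leq(\gamma/\lambda)C_\lambda$,
and $\cC_{A,p}(x,x^*)\asymp\|(C_{4^{-k}})_{k\in\ZZ}\|_{\ell^p}$.
\item\label{l:basic2}
For every $\gamma>0$,
\[
C_\gamma\leq\inf_{(a,a^*)\in\gr A}
\big(\gamma^{-1}\|x-a\|^2+\gamma\|x^*-a^*\|^2\big)\leq2C_\gamma.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $x=x^*=0$.
\ref{l:basic1}: Monotonicity and Cauchy--Schwarz give
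\[
0\geq\scal{b_\gamma-b_\lambda}{b_\gamma/\gamma-b_\lambda/\lambda}
\geq\big(r(\gamma)-r(\lambda)\big)\big(r(\gamma)/\gamma-r(\lambda)/\lambda\big).
\]
\ref{l:basic2}: Since $\scal{b_\gamma-a}{b_\gamma+\gamma a^*}\leq0$, we have
\[
\|b_\gamma\|^2\leq\scal{b_\gamma}{a-\gamma a^*}+\gamma\scal{a}{a^*}
\leq\tfrac12\|b_\gamma\|^2+\tfrac12\|a\|^2+\tfrac12\gamma^2\|a^*\|^2.
\]
This is the first inequality. For the second, take
$(a,a^*)=(b_\gamma,b_\gamma^*)$.
\end{proof}

\begin{definition} {\bf (elliptic and sectorial operators)}
\label{d:ell}
\begin{enumerate}
\item
We call $A$ \emph{$\theta$-elliptic} if there are a Hilbert space $V$, densely
and continuously embedded in $X$ (so that $V\subseteq X\subseteq V^*$), and a
possibly nonlinear map $\cA\colon V\to V^*$ such that
$\gr A=\{(v,\cA v): v\in V,\ \cA v\in X\}$ and, for all $u,v$ in $V$,
\begin{equation}
\label{e:ell}
\scal{u-v}{\cA u-\cA v}\geq\cos\theta\,\|u-v\|_V^2,\qquad
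\|\cA u-\cA v\|_{V^*}\leq\|u-v\|_V.
\end{equation}
\item
We call $A$ \emph{$\theta$-sectorial} if it is a single-valued, possibly
unbounded, linear operator and the numerical range of its complexification lies
in the closed sector $\{|\arg w|\leq\theta\}$.
\end{enumerate}
\end{definition}

Every $\mu$-strongly monotone and $L$-Lipschitz map $V\to V^*$, where $\mu<L$,
satisfies \eqref{e:ell} with $\cos\theta=\mu/L$ once the norm of $V$ is
multiplied by $\sqrt L$. In this case $\alpha=\frac2\pi\arcsin(\mu/L)$. Such
maps are bijective by Zarantonello's theorem \cite[Theorem~25.B]{Zeidler}.
Applied to $\Id+\cA$, this shows that maximal monotonicity of $A$ is automatic
in Definition~\ref{d:ell}(i).

\begin{fact} {\bf (Asplund)} (See \cite{Asplund}.)
\label{f:Asplund}
Let $n\geq3$, and let $A$ be single-valued and linear. Then $A$ is
$n$-cyclically monotone if and only if it is $(\pi/n)$-sectorial.
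\end{fact}

\begin{lemma}
\label{l:sect}
If $A$ is $\theta$-sectorial and $\varepsilon>0$, then $A+\varepsilon\Id$ is
$\theta$-elliptic.
\end{lemma}
\begin{proof}
The densely defined form $\scal{Au+\varepsilon u}{v}$ is closable
\cite[Theorem~VI.1.27]{Kato}. Let $\mathfrak a$ be its closure, with domain
$V$, and let $(\cdot,\cdot)_0$ be the symmetric part of $\mathfrak a$. Then
$\mathfrak a(u,v)=(u+Su,v)_0$, where $S$ is skew on the Hilbert space
$(V,(\cdot,\cdot)_0)$, and sectoriality gives $\|S\|\leq\tan\theta$. Set
$R:=(\Id-S^2)^{1/2}$ and $\|u\|_V^2:=(Ru,u)_0$. Since
$\Id\leq R\leq\Id/\cos\theta$, we have
$\mathfrak a(u,u)\geq\cos\theta\|u\|_V^2$. Since $\Id+S=R^{1/2}UR^{1/2}$ with
$U$ orthogonal, we have $|\mathfrak a(u,v)|\leq\|u\|_V\|v\|_V$. Hence
$\cA u:=\mathfrak a(u,\cdot)$ satisfies \eqref{e:ell}. Its part in $X$ is a
monotone extension of $A+\varepsilon\Id$, and so equals $A+\varepsilon\Id$.
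\end{proof}

\begin{lemma}
\label{l:gap}
Let $A$ be $\theta$-elliptic, let $x,x^*$ be in $X$, and set $z:=A^{-1}x^*$.
With the convention that $\|\cdot\|_V=+\infty$ outside $V$, we have
\begin{equation}
\frac{\cos\theta}{4}\|x-z\|_V^2\leq H_A(x,x^*)\leq\frac{1}{4\cos\theta}\|x-z\|_V^2.
\end{equation}
\end{lemma}
\begin{proof}
For $(a,a^*)\in\gr A$ and $w:=a^*-x^*$, write
$\scal{x-a}{w}=\scal{x-z}{w}-\scal{a-z}{w}$. If $x\in V$, this is at most
$\|x-z\|_V\|a-z\|_V-\cos\theta\|a-z\|_V^2$, which gives the upper bound. It is
always at least $\scal{x-z}{w}-\|w\|_{V^*}^2/\cos\theta$. As $w$ ranges over
$X$, which is dense in $V^*$, the lower bound follows.
\end{proof}

\section{Fractional monotonicity}
\label{sec:frac}

Given $0=t_0<t_1<\cdots<t_N$, set $m_{0,k}:=0$ and
\begin{equation}
m_{j,k}:=(t_k-t_{j-1})^\beta-(t_{k-1}-t_{j-1})^\beta,\qquad1\leq j\leq k\leq N.
\end{equation}
Because $t\mapsto t^\beta$ is concave, $m_{j,k}$ is nondecreasing in $j$.

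\begin{definition}
A set-valued operator $B$ on $X$ is \emph{fractionally monotone of order
$\alpha$} if, for all such partitions and all
$(a_0,a_0^*),\ldots,(a_N,a_N^*)$ in $\gr B$,
\begin{equation}
\label{e:frac}
\Sigma:=\sum_{1\leq j\leq k\leq N}m_{j,k}\scal{a_j-a_{j-1}}{a_k^*-a_0^*}\geq0.
\end{equation}
\end{definition}

As $\alpha\to0$, \eqref{e:frac} turns into monotonicity; as $\alpha\to1$, it
turns into cyclic monotonicity. Summation by parts gives
\begin{equation}
\label{e:abel}
\Sigma=\sum_{1\leq j\leq k\leq N}(m_{j,k}-m_{j-1,k})
\scal{a_k-a_{j-1}}{a_k^*-a_0^*}.
\end{equation}
The sum $\Sigma$ pairs a fractional derivative of one step function with
another step function. Positivity conditions of this kind are familiar from
Volterra equations \cite{GLS} and from multiplier theory \cite{ZF}, and
Proposition~\ref{p:frac}\ref{p:frac1} below is classical in those settings.

We need some Fourier analysis. Let $Y$ be a real Hilbert space. On its
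complexification, with the inner product linear in the first argument, define
\begin{equation}
Q(\zeta,\eta):=\cos\theta\,\big(\|\zeta\|^2+\|\eta\|^2\big)-2\re\scal{\zeta}{\eta}.
\end{equation}
For $\sigma=\pm1$, we have
$1=\cos\theta\,e^{-i\sigma\theta}+\sin\theta\,e^{i\sigma\alpha\pi/2}$, and
therefore
\begin{equation}
\label{e:key}
\cos\theta\,\|\eta-e^{-i\sigma\theta}\zeta\|^2
=Q(\zeta,\eta)+2\sin\theta\,\re\big(e^{i\sigma\alpha\pi/2}\scal{\zeta}{\eta}\big).
\end{equation}
Write $\hat u(\xi)=\int e^{-i\xi t}u(t)\,dt$ for $u\colon\RR\to Y$, and let
$0<\nu<2$. Applying Plancherel's theorem to $u(\cdot+h)-u$ and $v(\cdot+h)-v$
and integrating in $h$, we obtain
\begin{equation}
\label{e:gag}
\iint\frac{Q\big(u(t)-u(t'),v(t)-v(t')\big)}{|t-t'|^{1+\nu}}\,dt\,dt'
=c_\nu\int|\xi|^\nu Q(\hat u,\hat v)\,d\xi,\qquad c_\nu>0.
\end{equation}
We use this in two cases, in both of which the integrals converge absolutely.
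In the first, $\nu<1$ and $u,v$ are step functions with compact support. In the
second, $\nu>1$ and $u,v$ are continuous functions whose derivatives are such
step functions; here $\hat u$ is to be read as $\widehat{u'}/(i\xi)$, and
similarly for $\hat v$.

\begin{proposition}
\label{p:frac}
The following operators are fractionally monotone of order $\alpha$:
\begin{enumerate}
\item\label{p:frac1} subdifferentials of proper convex functions;
\item\label{p:frac2} $\theta$-elliptic operators and $\theta$-sectorial operators;
\item\label{p:frac3} sums and positive multiples of operators that are
fractionally monotone of order $\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:frac1}: Set $h_k:=f(a_k)-f(a_0)-\scal{a_k-a_0}{a_0^*}\geq0$. Then
$\scal{a_k-a_{j-1}}{a_k^*-a_0^*}\geq h_k-h_{j-1}$. Hence, by \eqref{e:abel},
\[
\Sigma\geq\sum_{j\leq k}m_{j,k}(h_j-h_{j-1})
=\sum_{j=1}^N\big((t_N-t_{j-1})^\beta-(t_N-t_j)^\beta\big)h_j\geq0.
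\]

\ref{p:frac2}: By Lemma~\ref{l:sect}, and by letting $\varepsilon\to0^+$ in
\eqref{e:frac}, it suffices to treat the elliptic case. Take $Y=V$. On
$\left]t_{k-1},t_k\right]$, let $u$ be $a_k-a_0$ and let $v$ be the Riesz
representative in $V$ of $a_k^*-a_0^*\in V^*$. Let $u=v=0$ elsewhere. For
$t\in\left]t_{k-1},t_k\right[$, we have
\[
\alpha\int_0^\infty\frac{u(t)-u(t-h)}{h^{1+\alpha}}\,dh
=\sum_{j=1}^k(t-t_{j-1})^{-\alpha}(a_j-a_{j-1}).
\]
Since
$\alpha\int_0^\infty(1-e^{-i\xi h})h^{-1-\alpha}dh=\Gamma(\beta)(i\xi)^\alpha$,
it follows that
\begin{align*}
\Sigma&=\alpha\beta\int_\RR\int_0^\infty
\frac{\scal{u(t)-u(t-h)}{v(t)}_V}{h^{1+\alpha}}\,dh\,dt\\
&=\frac{\Gamma(1+\beta)}{2\pi}\int|\xi|^\alpha
\re\big(e^{i\sgn(\xi)\alpha\pi/2}\scal{\hat u}{\hat v}_V\big)\,d\xi.
\end{align*}
By \eqref{e:key}, the last integral is at least
$-(2\sin\theta)^{-1}\int|\xi|^\alpha Q(\hat u,\hat v)\,d\xi$. This is
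nonnegative by \eqref{e:gag}, because \eqref{e:ell} implies that
$Q(u(t)-u(t'),v(t)-v(t'))\leq0$ for all $t,t'$.

\ref{p:frac3}: $\Sigma$ is linear in $(a_0^*,\ldots,a_N^*)$.
\end{proof}

\section{An integrated Carlier inequality}
\label{sec:lower}

The following theorem requires no continuity of $A$. It applies, for instance,
to every maximally monotone sum of a $\theta$-elliptic operator and a
subdifferential.

\begin{theorem} {\bf (lower bound)}
\label{t:lower}
Let $A$ be fractionally monotone of order $\alpha$, let $(z,x^*)\in\gr A$, let
$x\in X$, and let $\varepsilon>0$. Then
\begin{equation}
\label{e:lower}
\cC_{A,1/\alpha}(x,x^*)\leq\frac{8}{\varepsilon}\,
H_A\big(x+\varepsilon(x-z),x^*\big).
\end{equation}
\end{theorem}
\begin{proof}
Assume that $x=x^*=0$. Set $p:=1/\alpha$ and
$h:=\varepsilon^{-1}H_A(-\varepsilon z,0)$. We may assume that $h<\infty$ and
that $r\not\equiv0$, so that $r>0$ everywhere by Lemma~\ref{l:basic}\ref{l:basic1}.
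The convex function $H_A(\cdot,0)$ is finite at $z$ and at $-\varepsilon z$,
hence at $0$. Thus \eqref{e:Carlier} gives $r(\gamma)\to0$ as $\gamma\to0^+$.
Also, $r\leq\|z\|$ by Lemma~\ref{l:basic}\ref{l:basic2}.

First consider parameters $\gamma_1<\cdots<\gamma_N$ with
$r(\gamma_{k+1})=2r(\gamma_k)$. Set $(a_0,a_0^*):=(z,0)$ and
$(a_k,a_k^*):=(b_{\gamma_k},b_{\gamma_k}^*)$, so that
$\scal{a_k}{a_k^*}=-C_{\gamma_k}$. For $1\leq j<k$,
\[
\scal{a_k-a_j}{a_k^*}\leq-C_{\gamma_k}+\frac{r(\gamma_j)r(\gamma_k)}{\gamma_k}
\leq-\tfrac12C_{\gamma_k}.
\]
Moreover,
$\varepsilon h\geq\scal{-\varepsilon z-a_k}{a_k^*}\geq-\varepsilon\scal{z}{a_k^*}$,
and so $\scal{a_k-a_0}{a_k^*}\leq h-\tfrac12C_{\gamma_k}$. Inserting these
estimates in \eqref{e:abel}, we find that, for every partition,
\[
0\leq\Sigma\leq h\sum_{k=1}^Nm_{1,k}-\frac12\sum_{k=1}^Nm_{k,k}C_{\gamma_k}
=h\,t_N^\beta-\frac12\sum_{k=1}^N(t_k-t_{k-1})^\beta C_{\gamma_k}.
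\]
Choose $t_k-t_{k-1}=C_{\gamma_k}^p$. Then the last sum equals $t_N$, and we
obtain
\begin{equation}
\label{e:sparse}
\sum_{k=1}^NC_{\gamma_k}^p\leq(2h)^p.
\end{equation}

Now let $k_0$ be the largest integer with $2^{k_0}<\sup r$. For $k\leq k_0$,
choose $\lambda_k$ with $r(\lambda_k)=2^k$, and set $\lambda_{k_0+1}:=\infty$.
The intervals $\left[\lambda_k,\lambda_{k+1}\right[$ cover
$\left]0,\infty\right[$, and on each of them
$C_\gamma\leq4C_{\lambda_k}\lambda_k/\gamma$. By \eqref{e:sparse},
\[
\int_0^\infty C_\gamma^p\,\frac{d\gamma}{\gamma}
\leq\frac{4^p}{p}\sum_{k\leq k_0}C_{\lambda_k}^p\leq(8h)^p.\qedhere
\]
\end{proof}

The shift of $x$ in \eqref{e:lower} cannot be omitted in this generality; see
Example~\ref{ex:burg}.

\section{The reverse inequality}
\label{sec:upper}

We replace the curve $\gamma\mapsto b_\gamma$ by a chain of Galerkin solutions,
whose increments satisfy a one-sided orthogonality relation. The next lemma
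takes the place of Pythagoras' theorem for such chains.

Estimates of $\ell^p$ type for Schauder bases go back to Gurari\u{\i} and
Gurari\u{\i} \cite{GG}. For Galerkin chains, Feischl \cite{Feischl} bounded the
sum of $N$ squared increments by a multiple of $N^{1-\delta}$ times the squared
initial error, for some $\delta>0$; see \cite{Gant} for explicit exponents and
\cite{FN} for nonlinear monotone equations. We need an estimate in the opposite
direction, at the critical exponent, and for nonlinear operators, which have no
adjoint.

\begin{lemma}
\label{l:chain}
Let $u_0,\ldots,u_N$ and $v_0,\ldots,v_N$ lie in a real Hilbert space $Y$.
Suppose that, for all $j,k$,
\begin{equation}
\label{e:pair}
\scal{u_k-u_j}{v_k-v_j}\geq\cos\theta\,\|u_k-u_j\|^2,\qquad
\|v_k-v_j\|\leq\|u_k-u_j\|,
\end{equation}
and that
\begin{equation}
\label{e:tri}
\scal{u_j-u_{j-1}}{v_k-v_{k-1}}=0\qquad\text{whenever }1\leq j<k\leq N.
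\end{equation}
Set $s:=1-\alpha/2$. Then
\begin{equation}
\|u_N-u_0\|\leq K\bigg(\sum_{k=1}^N\|u_k-u_{k-1}\|^{1/s}\bigg)^{s}.
\end{equation}
\end{lemma}
\begin{proof}
If $u_k=u_{k-1}$, then $v_k=v_{k-1}$ and the index $k$ can be deleted. So we
assume that $N\geq1$ and $\ell_k:=\|u_k-u_{k-1}\|^{1/s}>0$ for all $k$. Set
$t_k:=\ell_1+\cdots+\ell_k$, with $t_0:=0$, and
\[
M:=\max_{j<k}\frac{\|u_k-u_j\|}{(t_k-t_j)^s}\geq1.
\]
It suffices to prove that $M\leq K$. After passing to a block of consecutive
indices at whose endpoints the maximum is attained, we may assume that
\begin{equation}
\label{e:extremal}
\|u_N-u_0\|=MT^s,\qquad\text{where } T:=t_N.
\end{equation}
Let $u,v\colon\RR\to Y$ be the continuous functions that take the values
$u_k,v_k$ at $t_k$, are affine on each $I_k:=\left]t_{k-1},t_k\right[$, and are
constant on $\left]-\infty,0\right]$ and on $\left[T,\infty\right[$. We estimate
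\[
E:=\int_0^\infty\xi^{-\alpha}\,
\big\|\widehat{v'}(\xi)-e^{i\theta}\widehat{u'}(\xi)\big\|^2\,d\xi
\]
from both sides. By \eqref{e:key} with $\sigma=-\sgn\xi$, we have
$E\cos\theta\leq E_1+2E_2\sin\theta$, where
\[
E_1:=\int_\RR|\xi|^{-\alpha}Q\big(\widehat{u'},\widehat{v'}\big)\,d\xi,\qquad
E_2:=\int_\RR\re\big((i\xi)^{-\alpha}\langle\widehat{u'},\widehat{v'}\rangle\big)\,d\xi.
\]

\emph{Step 1: $E_1\leq KMT$.}
Write $q(t,t'):=Q(u(t)-u(t'),v(t)-v(t'))$. By \eqref{e:gag} with
$\nu=2s=2-\alpha$,
\[
c_{2s}E_1=\iint q(t,t')\,|t-t'|^{-1-2s}\,dt\,dt'.
\]
Let $Z:=\RR\smallsetminus\bigcup_kI_k$. By \eqref{e:pair}, $q\leq0$ on
$Z\times Z$, and $u,v$ are $s$-H\"older on $Z$ with constant $M$. For
$t\in\RR$, let $\bar t$ be a nearest point of $Z$ and set $d(t):=|t-\bar t|$.
If $t\in I_k$, then
\begin{equation}
\label{e:near}
\|v(t)-v(\bar t)\|\leq\|u(t)-u(\bar t)\|=d(t)\ell_k^{s-1}\leq d(t)^s.
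\end{equation}
By symmetry, we need only consider pairs with $d(t')\leq d(t)$. If
$|t-t'|<d(t)$, then $t$ and $t'$ lie in the same $I_k$, and $q(t,t')\leq0$ by
homogeneity of $Q$. If $|t-t'|\geq d(t)$, then
$|\bar t-\bar t'|\leq3|t-t'|$. The increments of $u$ and $v$ between $\bar t$
and $\bar t'$ thus have norm at most $3M|t-t'|^s$. By \eqref{e:near}, they
differ from the increments between $t$ and $t'$ by at most
$2d(t)^s\leq2|t-t'|^s$. Since $q(\bar t,\bar t')\leq0$ and $M\geq1$, we get
$q(t,t')\leq KM\,d(t)^s|t-t'|^s$. As $d$ vanishes outside $[0,T]$,
\[
E_1\leq KM\int_0^Td(t)^s\int_{|h|\geq d(t)}\frac{dh}{|h|^{1+s}}\,dt\leq KMT.
\]

\emph{Step 2: $E_2\leq KT$.}
For $\varepsilon>0$, the kernel $h^{\alpha-1}e^{-\varepsilon h}\mathbf 1_{h>0}$
has Fourier transform $\Gamma(\alpha)(\varepsilon+i\xi)^{-\alpha}$.
Plancherel's theorem and dominated convergence as $\varepsilon\to0^+$ yield
\[
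\frac{\Gamma(\alpha)}{2\pi}E_2
=\iint_{t'<t}(t-t')^{\alpha-1}\scal{u'(t')}{v'(t)}\,dt'\,dt.
\]
By \eqref{e:tri}, only pairs $t',t$ in the same $I_k$ contribute. For these,
$\scal{u'(t')}{v'(t)}\leq\ell_k^{2s-2}=\ell_k^{-\alpha}$. The double integral
is therefore at most $\sum_k\ell_k/(\alpha(1+\alpha))\leq KT$.

\emph{Step 3: $E\geq M^2T/K$.}
On $[0,T]$, both $\|u-u_N\|$ and $\|v-v_N\|$ are at most $MT^s$. Integration by
parts gives
\[
\widehat{u'}(\xi)=u_N-u_0+i\xi\int_0^Te^{-i\xi t}\big(u(t)-u_N\big)\,dt,
\]
and the same formula holds for $v$. By \eqref{e:extremal}, the imaginary part
of $(v_N-v_0)-e^{i\theta}(u_N-u_0)$ has norm $MT^s\sin\theta$. Hence, for
$\xi>0$,
\[
\big\|\widehat{v'}(\xi)-e^{i\theta}\widehat{u'}(\xi)\big\|
\geq(\sin\theta-2\xi T)\,MT^s.
\]
Integrating over $0<\xi<\sin\theta/(4T)$, we obtain
$E\geq M^2T^{2s+\alpha-1}/K=M^2T/K$.

Altogether, $M^2T\leq K(MT+T)$, and so $M\leq K$.
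\end{proof}

In the rest of this section, $A$ is $\theta$-elliptic. Let $\Lambda$ be the
positive self-adjoint operator on $X$ with $\dom\Lambda=V$ and
$\|v\|_V=\|\Lambda v\|$ (see \cite[Theorem~VI.2.23]{Kato}). It has a bounded
inverse, and $\|w\|_{V^*}=\|\Lambda^{-1}w\|$ for $w\in X$. For $k\in\ZZ$, let
$P_k$ be the spectral projection of $\Lambda$ for the interval
$\left]2^k,\infty\right[$. It acts as an orthogonal projection on each of $V$,
$X$ and $V^*$. For $v\in V$, $w\in X$ and $g\in V^*$,
\begin{equation}
\label{e:bern}
\begin{aligned}
\|P_kv\|&\leq2^{-k}\|v\|_V, &\|(\Id-P_k)w\|_V&\leq2^k\|w\|,\\
\|P_kw\|_{V^*}&\leq2^{-k}\|w\|,\qquad &\|(\Id-P_k)g\|&\leq2^k\|g\|_{V^*}.
\end{aligned}
\end{equation}
Given $x\in V$ and $x^*\in X$, Zarantonello's theorem provides a unique point
\begin{equation}
\label{e:gal}
z_k\in x+P_kV\quad\text{such that}\quad P_k(\cA z_k-x^*)=0.
\end{equation}
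We set $\delta_k:=\|z_{k+1}-z_k\|_V$ and $\omega_k:=C_{4^{-k}}^{1/2}$.

\begin{lemma}
\label{l:gal}
We have $z_k=A^{-1}x^*$ for all sufficiently negative $k$, and $z_k\to x$ in
$V$ as $k\to\infty$. Moreover,
\begin{equation}
\label{e:compare}
\delta_k\leq\frac{5\,\omega_k}{\cos\theta}
\qquad\text{and}\qquad
\omega_k\leq2\sum_{j\in\ZZ}2^{-|j-k|}\delta_j.
\end{equation}
Consequently, $\cC_{A,p}(x,x^*)\asymp\|(\delta_k^2)_{k\in\ZZ}\|_{\ell^p}$ for
every $p>0$.
\end{lemma}
\begin{proof}
Since $x\in V$, we may assume that $x=x^*=0$. Set $g_k:=\cA z_k$. The first
claim holds because $P_k=\Id$ for sufficiently negative $k$. The second follows
from
\[
\cos\theta\,\|z_k\|_V^2\leq\scal{z_k}{g_k-\cA0}
=-\scal{z_k}{P_k\cA0}\leq\|z_k\|_V\|P_k\cA0\|_{V^*}.
\]

Let $(b,b^*):=(b_\gamma,b_\gamma^*)$ with $\gamma=4^{-k}$, so that
$\|b\|=2^{-k}\omega_k$ and $\|b^*\|=2^k\omega_k$. Using $P_jg_j=0$,
$P_jz_j=z_j$, \eqref{e:ell} and \eqref{e:bern}, we obtain
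\begin{align*}
\cos\theta\,\|z_j-b\|_V^2\leq\scal{z_j-b}{g_j-b^*}
&=-\scal{z_j-b}{P_jb^*}-\scal{(\Id-P_j)b}{g_j-b^*}\\
&\leq(2^{k-j}+2^{j-k})\,\omega_k\,\|z_j-b\|_V.
\end{align*}
The cases $j=k$ and $j=k+1$ give the first inequality in \eqref{e:compare}.

Next, $z_{j+1}-z_j\in P_jV$ and $P_{j+1}(g_{j+1}-g_j)=0$. Telescoping and
\eqref{e:bern} yield
\[
\|z_k\|\leq\sum_{j\geq k}2^{-j}\delta_j
\qquad\text{and}\qquad
\|g_k\|\leq\sum_{j<k}2^{j+1}\delta_j.
\]
In particular, $(z_k,g_k)\in\gr A$. By Lemma~\ref{l:basic}\ref{l:basic2},
$\omega_k\leq2^k\|z_k\|+2^{-k}\|g_k\|$, which gives the second inequality.
Finally, convolution with $(2^{-|j|})_{j\in\ZZ}$ is bounded on $\ell^{2p}$ for
every $p>0$, so the last claim follows from Lemma~\ref{l:basic}\ref{l:basic1}.
\end{proof}

\begin{theorem} {\bf (upper bound)}
\label{t:upper}
If $A$ is $\theta$-elliptic, then $H_A\leq K\,\cC_{A,1/(2-\alpha)}$ on
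$X\times X$.
\end{theorem}
\begin{proof}
Set $p:=1/(2-\alpha)=1/(2s)$. Suppose first that $x\in V$. For $m\in\ZZ$, let
$u_j:=z_{m-j}$, and let $v_j$ be the Riesz representative in $V$ of
$\cA z_{m-j}$. Then \eqref{e:pair} is \eqref{e:ell}. If $j<k$, then
$u_j-u_{j-1}\in P_{m-j}V$, while $v_k-v_{k-1}$ is orthogonal to
$P_{m-k+1}V\supseteq P_{m-j}V$; thus \eqref{e:tri} holds. Apply
Lemma~\ref{l:chain}, and let first $N\to\infty$ and then $m\to\infty$. Together
with Lemma~\ref{l:gal}, this gives
\[
\|x-A^{-1}x^*\|_V^2\leq K\|(\delta_k^2)\|_{\ell^p}\leq K\,\cC_{A,p}(x,x^*),
\]
and Lemma~\ref{l:gap} completes this case.

Now let $x\in X$ be arbitrary, with $\cC_{A,p}(x,x^*)<\infty$. Then
$r(\lambda)\to0$ as $\lambda\to0^+$, so the points $b_\lambda\in V$ converge to
$x$. We estimate $C_{A,\gamma}(b_\lambda,x^*)$ by
Lemma~\ref{l:basic}\ref{l:basic2}, with the test pair $(b_\lambda,b_\lambda^*)$
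if $\gamma\leq\lambda$ and $(b_\gamma,b_\gamma^*)$ if $\gamma>\lambda$. In view
of Lemma~\ref{l:basic}\ref{l:basic1}, the respective bounds are
\[
\gamma r(\lambda)^2/\lambda^2\leq C_\gamma
\qquad\text{and}\qquad
\big(r(\lambda)+r(\gamma)\big)^2/\gamma+C_\gamma\leq5C_\gamma.
\]
By the first case, $H_A(b_\lambda,x^*)\leq K\,\cC_{A,p}(x,x^*)$ for all
$\lambda>0$. Since $H_A(\cdot,x^*)$ is lower semicontinuous, we are done.
\end{proof}

\section{The two-sided inequality and asymptotic behaviour}
\label{sec:main}

\begin{theorem} {\bf (main result)}
\label{t:main}
Let $A$ be $\theta$-elliptic or $\theta$-sectorial. Then, for all $x,x^*$ in
$X$,
\begin{equation}
\label{e:main}
\frac1K\,\cC_{A,\frac{\pi}{\pi-2\theta}}(x,x^*)
\;\leq\;F_A(x,x^*)-\scal{x}{x^*}\;\leq\;
K\,\cC_{A,\frac{\pi}{\pi+2\theta}}(x,x^*).
\end{equation}
If $A$ is linear, the left inequality holds with $K=32$. In particular,
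\eqref{e:intro} is true.
\end{theorem}
\begin{proof}
The two exponents are $1/\alpha$ and $1/(2-\alpha)$. Suppose that $A$ is
$\theta$-elliptic. The right inequality is Theorem~\ref{t:upper}. With
$z:=A^{-1}x^*$, Proposition~\ref{p:frac} and Theorem~\ref{t:lower} give
$\cC_{A,1/\alpha}(x,x^*)\leq8H_A(2x-z,x^*)$. By Lemma~\ref{l:gap},
$H_A(2x-z,x^*)\leq4H_A(x,x^*)/\cos^2\theta$. If $A$ is linear, then in fact
$H_A(2x-z,x^*)=H_A(2(x-z),0)=4H_A(x,x^*)$.

Now let $A$ be $\theta$-sectorial. By Lemma~\ref{l:sect}, the case just proved
applies to $A_\varepsilon:=A+\varepsilon\Id$ at $(x,x^*+\varepsilon x)$. We have
\begin{align*}
H_{A_\varepsilon}(x,x^*+\varepsilon x)
&=\sup_{a\in\dom A}\big(\scal{x-a}{Aa-x^*}-\varepsilon\|x-a\|^2\big),\\
C_{A_\varepsilon,\gamma}(x,x^*+\varepsilon x)
&=\frac1\gamma\,r\Big(\frac{\gamma}{1+\varepsilon\gamma}\Big)^2.
\end{align*}
As $\varepsilon\downarrow0$, these increase to $H_A(x,x^*)$ and
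$C_{A,\gamma}(x,x^*)$. Monotone convergence gives \eqref{e:main}. For
\eqref{e:intro}, take $\theta=\pi/n$ and recall Fact~\ref{f:Asplund}.
\end{proof}

By \cite{BSW}, the limit of $C_\gamma$ as $\gamma\to0^+$ is $0$ if
$x\in\dom A$, and it is $+\infty$ if $x\notin\overline{\dom}\,A$. For an
elliptic operator, $\dom A$ is dense, so every point outside $\dom A$ belongs
to the case left open there. Theorem~\ref{t:main}, Lemma~\ref{l:gap} and
Lemma~\ref{l:basic}\ref{l:basic1} give the following.

\begin{corollary} {\bf (boundary points)}
Let $A$ be $\theta$-elliptic, and let $x,x^*$ be in $X$.
\begin{enumerate}
\item If $x\in V$, then $\sum_{k\in\ZZ}C_{4^{-k}}^{1/\alpha}<\infty$; in
particular, $C_\gamma\to0$ as $\gamma\to0^+$.
\item If $x\notin V$, then $\sum_{k\in\ZZ}C_{4^{-k}}^{1/(2-\alpha)}=\infty$.
\end{enumerate}
\end{corollary}

We can also quantify the loss in Carlier's original inequality.

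\begin{corollary} {\bf (the best single parameter)}
\label{c:single}
Let $A$ be $\theta$-elliptic or $\theta$-sectorial, and suppose that
$l\|a-b\|\leq\|Aa-Ab\|\leq L\|a-b\|$ on $\dom A$, where $0<l\leq L$. Then
\begin{equation}
\sup_{\gamma>0}C_{A,\gamma}\leq H_A\leq
K\big(1+\ln(L/l)\big)^{1+2\theta/\pi}\sup_{\gamma>0}C_{A,\gamma}.
\end{equation}
\end{corollary}
\begin{proof}
Let $\gamma\leq\lambda:=1/L$. Then
$\|b_\gamma^*-b_\lambda^*\|\leq2r(\lambda)/\lambda$, so
$r(\gamma)/\gamma\leq3r(\lambda)/\lambda$ and $C_\gamma\leq9L\gamma\,C_{1/L}$.
The same argument for $A^{-1}$ and the duality formula of \cite{BSW} give
$C_\gamma\leq9C_{1/l}/(l\gamma)$ for $\gamma\geq1/l$. Hence
$\cC_{A,p}^p\leq K(1+\ln(L/l))\sup_\gamma C_\gamma^p$ for $p=1/(2-\alpha)$. Now
use \eqref{e:main} and \eqref{e:Carlier}.
\end{proof}

We turn to Kato's problem. Let $A$ be $\theta$-sectorial and coercive, i.e.,
$\scal{Au}{u}\geq c\|u\|^2$ for some $c>0$. This includes coercive m-sectorial
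operators with vertex $0$ and semi-angle $\theta$ on a complex Hilbert space,
regarded as a real space. The proof of Lemma~\ref{l:sect} applies with
$\varepsilon=0$, so $A$ is $\theta$-elliptic and $V$ is its form domain. Equip
$\dom A$ with the norm $\|A\cdot\|$. By Lemma~\ref{l:basic}\ref{l:basic2},
\[
\inf_{a\in\dom A}\big(\|x-a\|+\gamma\|Aa\|\big)^2\asymp\gamma\,C_{A,\gamma}(x,0).
\]
The left side is the square of Peetre's K-functional. Therefore
\begin{equation}
\label{e:interp}
\|x\|^2_{(X,\dom A)_{1/2,2p}}\asymp\cC_{A,p}(x,0).
\end{equation}

\begin{corollary} {\bf (Kato's problem)}
\label{c:kato}
Let $A$ be coercive and $\theta$-sectorial, with form domain $V$. Then, with
continuous inclusions,
\begin{equation}
\label{e:kato}
(X,\dom A)_{\frac12,\frac{2\pi}{\pi+2\theta}}\subseteq V\subseteq
(X,\dom A)_{\frac12,\frac{2\pi}{\pi-2\theta}}.
\end{equation}
\end{corollary}
\begin{proof}
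Combine Theorem~\ref{t:main}, Lemma~\ref{l:gap} and \eqref{e:interp}.
\end{proof}

With second indices $1$ and $\infty$, the inclusions \eqref{e:kato} are
elementary. With both second indices equal to $2$, they are Kato's square root
property. Theorem~\ref{t:sharp} shows that \eqref{e:kato} is the most that the
angle alone guarantees.

\section{The series}
\label{sec:series}

Let $x,x^*$ be in $X$, and let $(\gamma_k)_{k\geq1}$ be any sequence of
positive numbers. As in \cite[Section~7]{BSW}, set $a_0^*:=x^*$ and
\begin{equation}
\label{e:seq}
a_k:=J_{\gamma_kA}(x+\gamma_ka_{k-1}^*),\qquad
a_k^*:=a_{k-1}^*+\frac{x-a_k}{\gamma_k},\qquad
c_k:=\frac{\|x-a_k\|^2}{\gamma_k}.
\end{equation}

\begin{theorem} {\bf (a series bound without a potential)}
\label{t:series}
Let $A$ be $\theta$-elliptic or $\theta$-sectorial. Then
\begin{equation}
\label{e:series}
\bigg(\sum_{k=1}^\infty c_k^{1/\alpha}\bigg)^{\alpha}\leq KH_A(x,x^*);
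\quad\text{hence}\quad
\sum_{k=1}^Nc_k\leq KN^{2\theta/\pi}H_A(x,x^*)\;\;\text{for all $N\geq1$.}
\end{equation}
\end{theorem}
\begin{proof}
Let $A$ be $\theta$-elliptic. By Lemma~\ref{l:gap}, we may assume that
$x\in V$, and then that $x=x^*=0$. Set $\tau_k:=1/\gamma_k$, $t_0:=0$ and
$t_k:=\tau_1+\cdots+\tau_k$. Then $a_{k-1}^*-a_k^*=\tau_ka_k$ and
$c_k=\tau_k\|a_k\|^2$. Fix $m\geq1$. We claim that
\begin{equation}
\label{e:claim}
S:=\sum_{k=1}^mt_kc_k\leq KE,\qquad\text{where }E:=t_mC_{1/t_m}.
\end{equation}
Let $(b,b^*):=(b_\gamma,b_\gamma^*)$ with $\gamma=1/t_m$, so that
$\|b^*\|=t_m\|b\|=\sqrt E$. Set $w_k:=a_k^*-b^*$ and, for $k\geq1$,
$\rho_k:=\scal{a_k-b}{w_k}^{1/2}$. Since
$w_{k-1}-\tau_kb=w_k+\tau_k(a_k-b)$, we have
$\|w_k\|\leq\|w_{k-1}\|+\tau_k\|b\|$. Thus $\|w_k\|\leq2\sqrt E$ for $k\leq m$.
Summing the identity
\[
\|w_{k-1}\|^2-\|w_k\|^2=\tau_kc_k+2\tau_k\rho_k^2+2\tau_k\scal{b}{w_k},
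\]
we obtain
\begin{equation}
\label{e:energy1}
\sum_{k=1}^m\tau_kc_k+2\sum_{k=1}^m\tau_k\rho_k^2\leq5E.
\end{equation}
For $k\geq2$, set $\sigma_k:=\scal{a_k-a_{k-1}}{a_k^*-a_{k-1}^*}^{1/2}$. Then
$\sigma_k^2/\tau_k\leq\frac12(\|a_{k-1}\|^2-\|a_k\|^2)$, and summation by parts
gives
\begin{equation}
\label{e:energy2}
\sum_{k=2}^m\frac{t_{k-1}^2\sigma_k^2}{\tau_k}
\leq\frac12\sum_{k=1}^{m-1}(t_k^2-t_{k-1}^2)\|a_k\|^2\leq S.
\end{equation}
By \eqref{e:ell}, for $k\geq2$,
\[
c_k=\scal{a_k-b}{a_{k-1}^*-a_k^*}+\tau_k\scal{b}{a_k}
\leq\frac{\rho_k\sigma_k}{\cos\theta}+\frac{c_k}{2}+\frac{\tau_k\|b\|^2}{2}.
\]
Multiply by $t_{k-1}$, sum, and use Cauchy--Schwarz, \eqref{e:energy1} and
\eqref{e:energy2}. This yields
\[
S=\sum_{k=1}^m\tau_kc_k+\sum_{k=2}^mt_{k-1}c_k\leq6E+K\sqrt{ES},
\]
which proves \eqref{e:claim}.

Let $j\in\ZZ$. Applying \eqref{e:claim} to every $m$ with
$4^j<t_m\leq4^{j+1}$, and using Lemma~\ref{l:basic}\ref{l:basic1}, we get
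\[
\sum_{k\,:\,4^j<t_k\leq4^{j+1}}c_k\leq KC_{4^{-j}}.
\]
Because $1/\alpha>1$, it follows that
$\|(c_k)\|_{\ell^{1/\alpha}}\leq K\,\cC_{A,1/\alpha}(x,x^*)$.
Theorem~\ref{t:main} and H\"older's inequality now give \eqref{e:series}.

If $A$ is $\theta$-sectorial, apply this to $A_\varepsilon=A+\varepsilon\Id$ at
$(x,x^*+\varepsilon x)$, where the gap is at most $H_A(x,x^*)$. As
$\varepsilon\to0^+$, the nonexpansive maps $J_{\gamma A_\varepsilon}$ converge
pointwise to $J_{\gamma A}$. Hence each term of the series converges, and
Fatou's lemma finishes the proof.
\end{proof}

\section{Examples}
\label{sec:ex}

Our first example consists of matrices. It uses the power weights of Babenko's
conditional bases \cite{Babenko}, together with widely spaced eigenvalues in
the spirit of \cite{McI}. For Galerkin hierarchies with power growth, see also
\cite{Gant}.

\begin{example} {\bf (triangular Toeplitz forms)}
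\label{ex:toep}
Fix a sign $\pm$ and an integer $N\geq2$. Set
$\varphi(\xi):=(1-e^{i\xi})^{\pm\beta}$, using the principal branch. This
function is integrable on $[-\pi,\pi]$ and satisfies
$|\arg\varphi|\leq\beta\pi/2=\theta$. Its Fourier coefficients are the Taylor
coefficients of $(1-w)^{\pm\beta}$, so they are real and vanish at negative
indices. Let $V:=\RR^N$, with standard basis $e_1,\ldots,e_N$. For $u\in V$,
write $\tilde u(\xi):=\sum_ju_je^{ij\xi}$, and define
\begin{equation}
\|u\|_V^2:=\frac1{2\pi}\int_{-\pi}^\pi|\varphi|\,|\tilde u|^2\,d\xi,\qquad
\mathfrak a(u,v):=\frac1{2\pi}\int_{-\pi}^\pi
\overline{\varphi}\,\tilde u\,\overline{\tilde v}\,d\xi.
\end{equation}
The form $\mathfrak a$ is real, and $\mathfrak a(e_j,e_k)=0$ when $j<k$. Choose
an orthonormal basis $f_1,\ldots,f_N$ of $V$ such that
$\spa\{f_j:j>k\}=\spa\{e_j:j>k\}$ for all $k$. Let $X$ be $\RR^N$ with the inner
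product for which the vectors $2^jf_j$ are orthonormal, and define $A=A_N^\pm$
by $\scal{Au}{v}=\mathfrak a(u,v)$. Since $|\arg\varphi|\leq\theta$, the
operator $A$ is both $\theta$-sectorial and $\theta$-elliptic. We have
$\Lambda f_j=2^jf_j$. Hence $P_kV=\spa\{e_j:j>k\}$ and
\begin{equation}
\label{e:cond}
\scal{Au}{u}\geq4\cos\theta\,\|u\|^2,\qquad\|Au\|\leq4^N\|u\|.
\end{equation}

Take $x:=e_1+\cdots+e_N$ and $x^*:=0$. The solutions of \eqref{e:gal} are
$z_k=\sum_{j\leq k}e_j$. Thus $\delta_k=\|e_1\|_V\asymp1$ for $0\leq k<N$, and
$\delta_k=0$ otherwise. By Lemma~\ref{l:gal},
\begin{equation}
\label{e:ex1}
\sup_{\gamma>0}C_\gamma\asymp1
\qquad\text{and}\qquad
\cC_{A,p}(x,0)\asymp N^{1/p}\quad\text{for every }p>0.
\end{equation}
On the other hand, Lemma~\ref{l:gap} gives
\begin{equation}
\label{e:ex2}
H_A(x,0)\asymp\|x\|_V^2\asymp\int_0^\pi\xi^{\pm\beta-2}\sin^2(N\xi/2)\,d\xi
\asymp
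\begin{cases}
N^{\alpha},&\text{for $A_N^+$;}\\
N^{2-\alpha},&\text{for $A_N^-$.}
\end{cases}
\end{equation}
\end{example}

\begin{theorem} {\bf (optimality)}
\label{t:sharp}
For every $\theta\in\left]0,\pi/2\right[$, the following hold.
\begin{enumerate}
\item\label{t:sharp1}
In \eqref{e:main}, the left exponent cannot be decreased and the right exponent
cannot be increased.
\item\label{t:sharp2}
There is a single coercive $\theta$-sectorial operator for which the left
inclusion in \eqref{e:kato} fails with every larger second index, and the right
inclusion fails with every smaller one.
\item\label{t:sharp3}
The power of the logarithm in Corollary~\ref{c:single} cannot be decreased.
\item\label{t:sharp4}
In Theorem~\ref{t:series}, neither the summability exponent $1/\alpha$ nor the
growth exponent $2\theta/\pi$ can be decreased.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:sharp1}: Compare \eqref{e:ex1} and \eqref{e:ex2} as $N\to\infty$.

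\ref{t:sharp2}: Take the Hilbert direct sum of all the operators $A_N^\pm$. It
is maximally monotone and $\theta$-sectorial, and it is coercive by
\eqref{e:cond}. An improved inclusion would be continuous by the closed graph
theorem. By \eqref{e:interp}, it would give an improved inequality on all
summands with one constant, contradicting \eqref{e:ex1} and \eqref{e:ex2}.

\ref{t:sharp3}: For $A_N^-$, \eqref{e:cond} allows $\ln(L/l)\leq KN$, whereas
$H_A(x,0)/\sup_\gamma C_\gamma\asymp N^{1+2\theta/\pi}$.

\ref{t:sharp4}: Take $A_N^+$ and $\gamma_k=4^{-k}$. By \eqref{e:seq},
$\|a_k^*-x^*\|\leq\sum_{j=1}^k2^j\sqrt{c_j}$. For $1\leq k<N$,
\eqref{e:compare} and Lemma~\ref{l:basic}\ref{l:basic2} thus yield
\[
\frac1K\leq\omega_k\leq2^k\|x-a_k\|+2^{-k}\|a_k^*-x^*\|
\leq2\sum_{j=1}^k2^{j-k}\sqrt{c_j}.
\]
Hence, for every $p>0$, the sum $\sum_{k<N}c_k^p$ is at least $N$ times a
positive constant depending only on $\theta$ and $p$. Since
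$H_A(x,0)\asymp N^\alpha$, both claims follow.
\end{proof}

\begin{example} {\bf (Burg entropy)}
\label{ex:burg}
Let $X=\RR$ and $A=\partial(-\ln)$. By Proposition~\ref{p:frac}, $A$ is
fractionally monotone of every order. We have $H_A(0,-1)=\sup_{a>0}(1-a)=1$. On
the other hand, $C_{A,\gamma}(0,-1)\to1$ as $\gamma\to0^+$ by
\cite[Section~6]{BSW}, so $\cC_{A,p}(0,-1)=\infty$ for every finite $p$. Thus
the shift of $x$ in Theorem~\ref{t:lower} is needed, and the left inequality in
\eqref{e:intro} fails for general nonlinear $n$-cyclically monotone operators.
\end{example}

\begin{remark}
We do not know whether every maximally monotone and $n$-cyclically monotone
nonlinear operator satisfies the shifted inequality \eqref{e:lower} with
$\alpha=1-2/n$. By Theorem~\ref{t:lower}, it would be enough to show that such
operators are fractionally monotone of that order.
\end{remark}

\begin{thebibliography}{99}
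\small

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e,
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}, second edition, Birkh\"auser, 2008.

\bibitem{Arl}
Yu.~Arlinski\u{\i}, On the Kato square root problem, arXiv:2105.03900.

\bibitem{Asplund}
E.~Asplund, A monotone convergence theorem for sequences of nonlinear mappings,
in \emph{Nonlinear Functional Analysis}, Proc.\ Sympos.\ Pure Math.~18, Part~1,
AMS, 1970, 1--9.

\bibitem{AHLMT}
P.~Auscher, S.~Hofmann, M.~Lacey, A.~McIntosh, and Ph.~Tchamitchian,
The solution of the Kato square root problem for second order elliptic
operators on $\RR^n$, \emph{Ann.\ of Math.}~156 (2002), 633--654.

\bibitem{Babenko}
K.I.~Babenko, On conjugate functions,
\emph{Dokl.\ Akad.\ Nauk SSSR}~62 (1948), 157--160.

\bibitem{BC2017}
H.H.~Bauschke and P.L.~Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
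second edition, Springer, 2017.

\bibitem{BSW}
H.H.~Bauschke, S.~Singh, and X.~Wang, On Carlier's inequality,
arXiv:2206.14872.

\bibitem{DBrezis}
D.~Br\'ezis, Classes d'interpolation associ\'ees \`a un op\'erateur monotone,
\emph{C.~R.\ Acad.\ Sci.\ Paris S\'er.~A}~276 (1973), 1553--1556.

\bibitem{Carlier}
G.~Carlier, Fenchel--Young inequality with a remainder and applications to
convex duality and optimal transport,
\emph{SIAM J.\ Optim.}~33 (2023), 1463--1472.

\bibitem{CK}
R.~Chill and S.~Kr\'ol, Note on the Kato property of sectorial forms,
arXiv:2101.08357.

\bibitem{CM}
P.L.~Combettes and J.N.~Mayrand, Lower bounds on the Haraux function,
arXiv:2508.15735.

\bibitem{Feischl}
M.~Feischl, Inf-sup stability implies quasi-orthogonality,
\emph{Math.\ Comp.}~91 (2022), 2059--2094.

\bibitem{FN}
M.~Feischl and D.~Niederkofler, Quasi-orthogonality is a geometric property,
arXiv:2611.25919.

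\bibitem{Gant}
T.~Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup
stable Galerkin methods, arXiv:2609.16265.

\bibitem{GLS}
G.~Gripenberg, S.-O.~Londen, and O.~Staffans,
\emph{Volterra Integral and Functional Equations},
Cambridge University Press, 1990.

\bibitem{GG}
V.I.~Gurari\u{\i} and N.I.~Gurari\u{\i}, Bases in uniformly convex and uniformly
smooth Banach spaces,
\emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.}~35 (1971), 210--215.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, second edition,
Springer, 1976.

\bibitem{Lions}
J.-L.~Lions, Espaces d'interpolation et domaines de puissances fractionnaires
d'op\'erateurs, \emph{J.\ Math.\ Soc.\ Japan}~14 (1962), 233--241.

\bibitem{McI}
A.~McIntosh, On the comparability of $A^{1/2}$ and $A^{*1/2}$,
\emph{Proc.\ Amer.\ Math.\ Soc.}~32 (1972), 430--434.

\bibitem{Yang}
W.~Yang, Sharp lower bounds on the Haraux function beyond reflexivity,
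arXiv:2608.13139.

\bibitem{ZF}
G.~Zames and P.L.~Falb, Stability conditions for systems with monotone and
slope-restricted nonlinearities, \emph{SIAM J.\ Control}~6 (1968), 89--108.

\bibitem{Zeidler}
E.~Zeidler, \emph{Nonlinear Functional Analysis and its Applications II/B},
Springer, 1990.

\end{thebibliography}

\end{document}
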